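\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{First-Order Error Bounds for Particle Gradient Descent\\ without Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
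\maketitle

\begin{abstract}
We prove non-asymptotic error bounds for particle gradient descent (PGD) that require no
concavity of the log-likelihood. With step size $h$ and $N$ particles, \citet{CKPJ} bounded
the long-run error by $O(h^{1/2}+N^{-1/2})$ for strongly log-concave models with Lipschitz
gradients. We replace strong log-concavity by their extended log-Sobolev inequality (xLSI)
and, without assuming more smoothness, improve the bound to $O(h\sqrt{d_x}+\sqrt{d_\theta/N})$,
where $d_x$ and $d_\theta$ are the latent and parameter dimensions. The constants are
polynomial in the condition number, and a Gaussian model attains both terms. The bound holds
in the original Euclidean--Wasserstein metric if the marginal likelihood has a single
maximizer, and for the parameter and posterior averages otherwise. Its proof combines a
finite-particle version of the xLSI with a quadrature estimate for It\^o processes that need
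not be stationary. As a special case, the unadjusted Langevin algorithm has Wasserstein bias
$O(h\sqrt{d})$ for every log-smooth target satisfying a log-Sobolev inequality.
\end{abstract}

\section{Introduction}

A latent variable model assigns a joint density $p_\theta(x,y)$ to unobserved variables
$x\in\R^{d_x}$ and data $y$, given parameters $\theta\in\R^{d_\theta}$. With $y$ fixed, write
\[
\rho_\theta(x):=p_\theta(x,y),\qquad \ell(\theta,x):=\log\rho_\theta(x),\qquad
Z_\theta:=\int\rho_\theta(x)\dif x,\qquad \pi_\theta:=\rho_\theta/Z_\theta .
\]
To fit the model is to find a point $\theta_*$ in the set $\cO_*$ of maximizers of the marginal
likelihood $Z_\theta$, along with the posterior $\pi_{\theta_*}$. The pairs
$(\theta_*,\pi_{\theta_*})$ are exactly the minimizers of the free energy
\begin{equation}\label{eq:F}
F(\theta,q):=\int\log\Big(\frac{q}{\rho_\theta}\Big)\dif q=\KL(q\|\pi_\theta)-\log Z_\theta ,
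\end{equation}
whose infimum is $F_*=-\log Z_*$, with $Z_*:=\sup_\theta Z_\theta$. Particle gradient descent
\citep[PGD;][]{KLJ} approximates a gradient flow of $F$. From $\Theta_0=\theta_0$ and
i.i.d.\ particles $X_0^1,\dots,X_0^N$ with law $q_0$, it iterates
\begin{equation}\label{eq:pgd}
\Theta_{k+1}=\Theta_k+\frac hN\sum_{n=1}^N\nabla_\theta\ell(\Theta_k,X_k^n),\qquad
X_{k+1}^n=X_k^n+h\nabla_x\ell(\Theta_k,X_k^n)+\sqrt{2h}\,\xi_k^n,
\end{equation}
with independent standard Gaussian vectors $\xi^n_k$. After $K$ steps it returns $\Theta_K$ and
$Q_K^N:=N^{-1}\sum_n\delta_{X_K^n}$.

\citet{CKPJ} compare this output with $(\theta_*,Q_*^N)$, where $Q_*^N$ is the empirical
measure of a suitably coupled i.i.d.\ sample from $\pi_{\theta_*}$, in the metric
\[
\dd((\Theta,Q),(\Theta',Q')):=\big(\E|\Theta-\Theta'|^2+\E\,\dd_{W_2}(Q,Q')^2\big)^{1/2}.
\]
Their main result (Theorem~9 there) supposes that $\nabla\ell$ is $L$-Lipschitz and that $\ell$
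is $\lambda$-strongly concave in $(\theta,x)$. For fixed $L$ and $\lambda$, a warm start, and
initial distance $\dd_0$, it gives
\begin{equation}\label{eq:old}
\dd((\Theta_K,Q_K^N),(\theta_*,Q_*^N))
=O\Big(\sqrt{hd_x}+\sqrt{d_x/N}+\dd_0e^{-\lambda hK}\Big).
\end{equation}
They also show that the limiting flow converges under a much weaker condition, the extended
log-Sobolev inequality (xLSI):
\begin{equation}\label{eq:xlsi}
2\lambda[F(\theta,q)-F_*]\le\Big|\int\nabla_\theta\ell(\theta,x)\,q(\mathrm dx)\Big|^2
+I(q\|\pi_\theta),\qquad I(q\|\pi):=\int\Big|\nabla\log\frac q\pi\Big|^2\dif q .
\end{equation}
Their passage from the flow to the algorithm relies on the contraction of synchronously coupled
trajectories, which \eqref{eq:xlsi} does not provide.

Here we weaken the hypothesis of \eqref{eq:old} and improve its rate at the same time. If
$\nabla\ell$ is Lipschitz, \eqref{eq:xlsi} holds, and $\theta_*$ is unique, then
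Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:new}
\dd((\Theta_K,Q_K^N),(\theta_*,Q_*^N))
=O\Big(h\sqrt{d_x}+\sqrt{d_\theta/N}+\dd_0e^{-\lambda hK/8}\Big),
\end{equation}
once $h$ and $1/N$ are below thresholds that depend only on $L$ and $\lambda$. Multimodal
posteriors are allowed. If $\theta_*$ is not unique, the same rates hold for the distance from
$\Theta_K$ to $\cO_*$ and for posterior averages. Up to logarithms, the number of gradient
evaluations that guarantees an error $\epsilon$ falls from $d_x^2\epsilon^{-4}$ to
$d_\theta d_x^{1/2}\epsilon^{-3}$. Neither of the first two terms in \eqref{eq:new} can be
improved in general (Proposition~\ref{prop:lower}).

We first show that \eqref{eq:xlsi} implies a similar inequality for exchangeable systems of $N$
particles, with an additive defect of order $d_\theta/N$. We then construct a diffusion that is
steered towards the iterates of PGD, and use this inequality to control its free energy. The
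steering has to compensate for the accumulated Euler error. We show that this error is of order
$h$, apart from a term that the dissipation of free energy absorbs.

\subsection{Related Literature}

The finite-particle bounds that we know of for PGD and its relatives assume concavity or
contractivity. Besides \citet{CKPJ}, these include the analysis of the interacting particle
Langevin algorithm (IPLA) by \citet{IPLA} and the continuous-time framework of \citet{ZA}.
\citet{SA} study a generalization of PGD in a contractive setting. Their discretization error
is $O(h^{1/2})$, and becomes $O(h)$ given a bound on third derivatives. \citet{CJ} use the xLSI
to analyze the EM algorithm and some of its variants.

When $\pi_\theta$ does not depend on $\theta$, each particle runs the unadjusted Langevin
algorithm (ULA). \citet{PW} recently showed that ULA's Wasserstein bias is $O(h\sqrt d)$ for
strongly log-concave targets with Lipschitz gradient. Their proof uses contraction towards a
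stationary diffusion. Under a log-Sobolev inequality (LSI) and the same smoothness, the best
bound known to us is $O(\sqrt{hd})$ \citep{VW,CELSZ}, while the first-order bounds of
\citet{Mou} need a Lipschitz Hessian. Our result therefore appears to be new even for ULA.

Several ingredients of our proof come from earlier work. \citet{Wang} derives defective
$N$-particle LSIs for pairwise interactions by applying a mean-field inequality to successive
conditional laws, and we borrow that idea; see also \citet{Mon}. The rescaling of the parameter
by $\sqrt N$ is from \citet{IPLA}. Auxiliary processes shifted towards a numerical scheme are
central to \citet{AC}. Bounding Euler errors through Brownian quadrature and a change of measure
is a standard strategy for irregular drifts \citep{DG}. We carry it out using the
forward--backward martingale decomposition of \citet{LZ} and \citet{FPS}.

\subsection{Paper Structure}

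Section~\ref{sec:ineq} develops the consequences of the xLSI that we need.
Section~\ref{sec:pgd} contains the error bounds, their sharpness, and the proof of the main
theorem from three lemmas. Section~\ref{sec:disc} discusses what remains open. The remaining
proofs are in the appendices.

\section{The xLSI for Finitely Many Particles}\label{sec:ineq}

The xLSI says nothing about an empirical measure, whose Fisher information is infinite. In this
section we obtain a substitute. We bound the parameter gradient in Section~\ref{sec:score},
state the finite-particle inequality in Section~\ref{sec:finite}, and give non-concave examples
in Section~\ref{sec:examples}.

\paragraph{Notation and Assumptions.}
Let $\cP_2$ be the set of probability measures on $\R^{d_x}$ with finite second moment, and let
$q(f):=\int f\dif q$. We set
\[
V:=-\ell,\quad g_\theta(x):=\nabla_\theta V(\theta,x),\quad \Phi:=F-F_*,\quad
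\kappa:=L/\lambda,\quad \Lambda:=1+\log\kappa .
\]
Gradients of densities are weak gradients, and $I(q\|\pi)=\infty$ if $q$ has no weakly
differentiable density. The letters $c,C,C_1$ denote positive universal constants, and $C$ may
change from line to line.

\begin{assumption}[Smoothness]\label{ass:smooth}
The function $\ell$ is real-valued and differentiable, $\nabla\ell$ is $L$-Lipschitz on
$\R^{d_\theta}\times\R^{d_x}$, each $\ell(\theta,\cdot)$ is twice continuously differentiable,
and $Z_*<\infty$.
\end{assumption}

\begin{assumption}[xLSI]\label{ass:xlsi}
For some $\lambda\in(0,L]$, \eqref{eq:xlsi} holds for all $\theta\in\R^{d_\theta}$ and
$q\in\cP_2$.
\end{assumption}

One can always arrange that $\lambda\le L$ by increasing $L$. The models covered by
\eqref{eq:old} satisfy both assumptions, with the same constants, and have a unique $\theta_*$
\citep[Section~2.3]{CKPJ}. We will use one further result of that paper (its Theorem~4, together
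with its Proposition~8): under our assumptions, the extended Talagrand inequality
\begin{equation}\label{eq:xt2}
\lambda\inf_{\theta_*\in\cO_*}\big[|\theta-\theta_*|^2+\dd_{W_2}(q,\pi_{\theta_*})^2\big]
\le2\Phi(\theta,q)\qquad\forall\theta\in\R^{d_\theta},\ q\in\cP_2
\end{equation}
holds. That result asks for $\theta\mapsto Z_\theta$ to be differentiable, which follows from
\eqref{eq:laplace} below and dominated convergence. Its proof applies \eqref{eq:xlsi} only to
positive $C^2$ densities, for which weak and classical gradients agree.

\subsection{Bounds on the Parameter Gradient}\label{sec:score}

The particles interact only through an average of $g_\theta$. The next lemma explains why the
error in this average involves $d_\theta$ and not $d_x$.

\begin{lemma}[Bounded likelihood $\Rightarrow$ sub-Gaussian gradient]\label{lem:score}
Under Assumption~\ref{ass:smooth}, for all $\theta,v\in\R^{d_\theta}$ and $q\in\cP_2$,
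\begin{gather}
\int e^{\ip v{g_\theta(x)}}\rho_\theta(x)\dif x\le Z_*e^{L|v|^2/2},\label{eq:laplace}\\
|q(g_\theta)|^2\le2L\Phi(\theta,q),\qquad
q(|g_\theta|^2)\le4L\Phi(\theta,q)+2Ld_\theta.\label{eq:score}
\end{gather}
\end{lemma}

\begin{proof}
Smoothness gives $\rho_{\theta-v}\ge\rho_\theta\exp(\ip v{g_\theta}-L|v|^2/2)$, and integrating
yields \eqref{eq:laplace}. Averaging \eqref{eq:laplace} over $v\sim\cN(0,\Id/(2L))$ gives
$\int e^{|g_\theta|^2/(4L)}\rho_\theta\le2^{d_\theta/2}Z_*$. Now apply the Gibbs variational
inequality $q(f)\le F(\theta,q)+\log\int e^f\rho_\theta$, first to
$f=\ip{q(g_\theta)}{g_\theta}/L$ and then to $f=|g_\theta|^2/(4L)$.
\end{proof}

Setting $\theta=\theta_*$ in \eqref{eq:xlsi} does not give an LSI for $\pi_{\theta_*}$, because
the term $|q(g_{\theta_*})|^2$ remains. For a unique maximizer, this term can be removed at a
logarithmic price (see Appendix~\ref{app:lsi}).

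\begin{proposition}[xLSI $\Rightarrow$ LSI at the optimum]\label{prop:lsi}
Let Assumptions~\ref{ass:smooth}--\ref{ass:xlsi} hold and $\cO_*=\{\theta_*\}$. For all
$q\in\cP_2$ we have $2\lambda\KL(q\|\pi_{\theta_*})\le5\Lambda I(q\|\pi_{\theta_*})$ and, for
all $\theta$,
\begin{equation}\label{eq:crude}
|q(g_\theta)|^2\le20\kappa^2I(q\|\pi_\theta)+22\kappa^2L^2|\theta-\theta_*|^2 .
\end{equation}
\end{proposition}

\subsection{The Finite-Particle Inequality}\label{sec:finite}

Let $(\Theta,X^1,\dots,X^N)$ be a square-integrable random vector whose law is invariant under
permutations of the $X^n$. Fix $m\le N$, and suppose that $(\Theta,X^{1:m})$ has a density $p$.
Let $\nu_n$ be the conditional law of $X^n$ given $(\Theta,X^{1:n-1})$. We define the free
energy and the dissipation of the first $m$ particles by
\begin{equation}\label{eq:FmIm}
F_m:=\frac1m\sum_{n=1}^m\E\,\Phi(\Theta,\nu_n),\qquad
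I_m:=\E\Big|\frac1N\sum_{n=1}^Ng_\Theta(X^n)\Big|^2+J_m,
\end{equation}
where $J_m:=\E|\nabla_{x^n}\log p(\Theta,X^{1:m})+\nabla_xV(\Theta,X^n)|^2$, which is the same
for all $n\le m$. The average in $I_m$ runs over all $N$ particles, as it does in \eqref{eq:pgd}.

\begin{theorem}[xLSI $\Rightarrow$ finite-particle xLSI]\label{thm:finite}
Let Assumptions~\ref{ass:smooth}--\ref{ass:xlsi} hold, and let $p$ have finite Fisher
information.
\begin{enumerate}
\item[(i)] If $\cO_*=\{\theta_*\}$, $N\ge96\kappa\Lambda$ and $m=N$, then
$\lambda F_m\le I_m+10\Lambda Ld_\theta/N$.
\item[(ii)] If $N\ge8\kappa$ and $m=\lceil N/2\rceil$, then $\lambda F_m\le I_m+4Ld_\theta/N$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:finite}.

\medskip
\textit{Connection with mean-field Langevin systems.}
Theorem~5 of \citet{Wang} is an analogous statement for pairwise interactions. In addition to
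the mean-field inequality, it assumes an LSI for the equilibrium and a coercivity condition that
forces the equilibrium to be unique. In (i) we derive the LSI. In (ii) we need neither
condition, because the particles left out of $F_m$ serve to estimate the conditional means of
the others.

\subsection{Models That Are Not Log-Concave}\label{sec:examples}

A two-scale argument in the manner of \citet{GOVW} supplies examples. Let
Assumption~\ref{ass:smooth} hold. Suppose that $f(\theta):=-\log Z_\theta$ satisfies the
Polyak--{\L}ojasiewicz inequality $2\lambda_1(f-F_*)\le|\nabla f|^2$, and that
$2\lambda_2\KL(\cdot\|\pi_\theta)\le I(\cdot\|\pi_\theta)$ for every $\theta$. We have
$\nabla f(\theta)=\pi_\theta(g_\theta)$, and
$\dd_{W_2}(q,\pi_\theta)^2\le I(q\|\pi_\theta)/\lambda_2^2$ by \citet{OV}. Hence
$|\nabla f(\theta)|^2\le2|q(g_\theta)|^2+2L^2I(q\|\pi_\theta)/\lambda_2^2$. By \eqref{eq:F}, the
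xLSI holds with
\[
\frac1\lambda=\frac2{\lambda_1}\Big(1+\frac{L^2}{\lambda_2^2}\Big)+\frac1{\lambda_2}.
\]
For instance, let $x\sim\frac12\cN(\theta-2,1)+\frac12\cN(\theta+2,1)$ and $y|x\sim\cN(x,4)$.
The Hessian of $\ell$ is bounded and $f''\ge1/25$. Each $\pi_\theta$ is a mixture of two
Gaussians of variance $4/5$ whose means are $16/5$ apart, so these measures satisfy a uniform
LSI \citep{BGMZ}. Our assumptions hold with the unique maximizer $\theta_*=y$, although
$\pi_{\theta_*}$ is bimodal.

\section{First-Order Error Bounds for Particle Gradient Descent}\label{sec:pgd}

From now on $q_0\in\cP_2$, $\theta_*\in\cO_*$, and
$\dd_0:=\dd((\theta_0,q_0),(\theta_*,\pi_{\theta_*}))$ is finite. Such a $\theta_*$ exists by
\eqref{eq:xt2}. We prove the following theorem in Section~\ref{sec:proof}.

\begin{theorem}[xLSI $\Rightarrow$ first-order PGD error bound]\label{thm:main}
There are universal constants $c,C>0$ such that the following holds under
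Assumptions~\ref{ass:smooth}--\ref{ass:xlsi}, for all $h\le c/L$ and $K\in\mathbb N$.
\begin{enumerate}
\item[(i)] If $\cO_*=\{\theta_*\}$ and $N\ge96\kappa\Lambda$, then PGD can be coupled with
i.i.d.\ draws $X_*^1,\dots,X_*^N$ from $\pi_{\theta_*}$ so that
\[
\Big(\E|\Theta_K-\theta_*|^2+\frac1N\sum_{n=1}^N\E|X_K^n-X_*^n|^2\Big)^{1/2}
\le C\sqrt\kappa\bigg(Lh\sqrt{\frac{d_x}\lambda}+\sqrt{\frac{\Lambda d_\theta}{\lambda N}}
+\dd_0e^{-\lambda hK/8}\bigg).
\]
In particular, the right-hand side bounds $\dd((\Theta_K,Q_K^N),(\theta_*,Q_*^N))$.
\item[(ii)] Let $\cO_*$ be arbitrary, $N\ge8\kappa$, and let $\varphi:\R^{d_x}\to[-1,1]$ be
$\sqrt L$-Lipschitz. Then each of
\[
\E[\log Z_*-\log Z_{\Theta_K}],\qquad\lambda\,\E\,\mathrm{dist}(\Theta_K,\cO_*)^2,\qquad
\E|Q_K^N(\varphi)-\pi_{\Theta_K}(\varphi)|^2
\]
is at most $C\big(\kappa L^2h^2d_x+\kappa d_\theta/N+L\dd_0^2e^{-\lambda hK/4}\big)$.
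\end{enumerate}
\end{theorem}

The table lists the orders of $N$ and $K$ that guarantee $\sqrt\lambda\,\dd\le\epsilon$ for
$\epsilon\le1$, omitting logarithms. Its second row takes
$h\asymp\epsilon/(L\sqrt{\kappa d_x})$, so the theorem's restrictions on $h$ and $N$ cost
nothing in this range. Its third row takes $h\asymp\epsilon/(L\sqrt{d_x})$.
\begin{center}
\begin{tabular}{llll}
\hline
Result & Hypothesis & Particles $N$ & Steps $K$\\\hline
\citet{CKPJ} & strong concavity & $\kappa^2d_x/\epsilon^2$ & $\kappa^2d_x/\epsilon^2$\\
Theorem~\ref{thm:main}(i) & xLSI, unique $\theta_*$ & $\kappa d_\theta/\epsilon^2$
 & $\kappa^{3/2}\sqrt{d_x}/\epsilon$\\
Proposition~\ref{prop:concave} & strong concavity
 & $\min(\kappa d_\theta,\kappa^2d_x)/\epsilon^2$ & $\kappa\sqrt{d_x}/\epsilon$\\\hline
\end{tabular}
\end{center}

\begin{corollary}[LSI $\Rightarrow$ first-order ULA bias]\label{cor:ula}
Let $\pi$ be a density on $\R^{d_x}$ such that $\log\pi$ is $C^2$ with $L$-Lipschitz gradient,
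and $2\lambda\KL(\cdot\|\pi)\le I(\cdot\|\pi)$ for some $\lambda\in(0,L]$. If $h\le c/L$, the
law $q_K$ of the $K$th iterate of ULA satisfies
\[
\dd_{W_2}(q_K,\pi)\le C\sqrt\kappa\Big(Lh\sqrt{d_x/\lambda}
+\dd_{W_2}(q_0,\pi)e^{-\lambda hK/8}\Big).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) to $\ell(\theta,x)=\log\pi(x)-\lambda\theta^2/2$ with
$\theta_0=0$. Each particle has law $q_K$ whatever $N$ is, so we may let $N\to\infty$.
\end{proof}

Up to logarithms, ULA therefore achieves $\sqrt\lambda\,\dd_{W_2}\le\epsilon$ in
$\kappa^{3/2}\sqrt{d_x}/\epsilon$ steps. The bound of \citet{VW}, combined with Talagrand's
inequality, gives $\kappa^2d_x/\epsilon^2$.

\subsection{Strongly Log-Concave Models and Sharpness}

Under strong concavity we can remove the restriction on $N$ and give explicit constants. The
argument (Appendix~\ref{app:concave}) is a direct adaptation of \citet{PW}.

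\begin{proposition}[Error bound under strong log-concavity]\label{prop:concave}
Let Assumption~\ref{ass:smooth} hold, let $\ell$ be $\lambda$-strongly concave, and set
$\sigma_*^2:=\pi_{\theta_*}(|g_{\theta_*}|^2)$. Then
$\sigma_*^2\le\min(Ld_\theta,L^2d_x/\lambda)$ and, for all $h\le1/L$, $N\ge1$ and
$K\in\mathbb N$, there is a coupling with
\[
\dd((\Theta_K,Q_K^N),(\theta_*,Q_*^N))\le4Lh\sqrt{\frac{d_x}\lambda}
+\frac{\sqrt2\,\sigma_*}{\lambda\sqrt N}+\dd_0e^{-\lambda hK}.
\]
\end{proposition}

The three terms in \citet[Theorem~9]{CKPJ} are at least $\kappa\sqrt{220hd_x}$,
$2\kappa\sqrt{d_x/(\lambda N)}$ and $\dd_0e^{-\lambda hK}$. Throughout that theorem's range of
validity, the proposition thus improves the first two and keeps the third.

The next result (Appendix~\ref{app:lower}) shows that, at fixed $\kappa$ and for
$d_\theta\le d_x$, Theorem~\ref{thm:main}(i) is optimal in $h$, $N$, $d_x$ and $d_\theta$.

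\begin{proposition}[Lower bound]\label{prop:lower}
Let $d_\theta\le d_x$ and $\ell(\theta,x)=-\frac12|\theta|^2-\frac12|x-(\theta,0)|^2$, so that
$\lambda=(3-\sqrt5)/2$ and $L=(3+\sqrt5)/2$. If $(\theta_0,q_0)=(0,\delta_0)$ and $h\le1/L$,
then, under any couplings,
\[
\liminf_{K\to\infty}\dd((\Theta_K,Q_K^N),(\theta_*,Q_*^N))^2
\ge\frac{h^2d_x}{16}+\frac{d_\theta}{32N}.
\]
\end{proposition}

\subsection{A Steered Diffusion and Theorem~\ref{thm:main}'s Proof}\label{sec:proof}

Let $d:=d_\theta+Nd_x$. For $z=(\sqrt N\theta,x^1,\dots,x^N)\in\R^d$, whose blocks we number
$0,\dots,N$, set $U(z):=\sum_nV(\theta,x^n)$. By the Cauchy--Schwarz inequality,
\[
|\nabla U(z)-\nabla U(\tilde z)|^2
\le\sum_n|\nabla V(\theta,x^n)-\nabla V(\tilde\theta,\tilde x^n)|^2\le L^2|z-\tilde z|^2 .
\]
Let $W$ be a Brownian motion in $\R^d$, and let $P$ be the projection that sets block $0$ to
zero. We realize PGD as the sequence $S_k:=(\sqrt N\Theta_k,X_k^1,\dots,X_k^N)$ given by
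\begin{equation}\label{eq:S}
S_{k+1}=S_k-h\nabla U(S_k)+\sqrt2P(W_{(k+1)h}-W_{kh}).
\end{equation}
We define $Y_t=(\sqrt N\bar\Theta_t,\bar X_t^1,\dots,\bar X_t^N)$ one step at a time. For
$t\in[kh,(k+1)h)$, let
\begin{equation}\label{eq:Y}
\mathrm dY_t=b_t\dif t+\sqrt2\dif W_t,\qquad b_t:=-\nabla U(Y_t)+u_k,\qquad
u_k:=L\zeta_k-\nabla U(S_k)+\nabla U(Y_{kh}),
\end{equation}
where $\zeta_k:=S_k-Y_{kh}$. Unlike $S$, this process has noise in every coordinate. We start it
near the optimum. The pairs $(X_0^n,\bar X_0^n)$ are i.i.d.\ optimal couplings of $q_0$ and
$\pi_{\theta_*}$, and $\bar\Theta_0\sim\cN(\theta_*,\Id/(LN))$ is independent of them. All of
these are independent of $W$.

As $\nabla U$ is Lipschitz, $Y$ is well defined and has locally bounded second moments. The
joint law of $(S,Y)$ is invariant under relabelling of the particles. The control satisfies
$|u_k|\le2L|\zeta_k|$, and it is chosen so that the gap obeys a stable linear recursion:
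\begin{equation}\label{eq:gap}
\begin{gathered}
\zeta_{k+1}=(1-Lh)\zeta_k+A_k-\sqrt2(\Id-P)(W_{(k+1)h}-W_{kh}),\\
A_k:=\int_{kh}^{(k+1)h}[\nabla U(Y_s)-\nabla U(Y_{kh})]\dif s .
\end{gathered}
\end{equation}

Take $m=N$ in case (i) of the theorem and $m=\lceil N/2\rceil$ in case (ii). Let $F_m(t)$ and
$I_m(t)$ be the quantities \eqref{eq:FmIm} for $(\bar\Theta_t,\bar X^{1:N}_t)$, and put
\[
\cD(t):=\frac1N\E|\zeta_{\lfloor t/h\rfloor}|^2,\qquad
\cR(t):=\int_0^te^{-L(t-s)}[I_m(s)+L^2\cD(s)]\dif s .
\]
The first lemma accounts for the effect of the steering on the free energy
(Appendix~\ref{app:diss}).

\begin{lemma}[Dissipation]\label{lem:diss}
The function $F_m$ is locally absolutely continuous on $[0,\infty)$, $I_m$ is locally
integrable, and $F_m(0)\le d_\theta/(2N)$. For almost every $t$, the density of
$(\bar\Theta_t,\bar X_t^{1:m})$ has finite Fisher information, and
\[
F_m'(t)\le-\frac12I_m(t)+2L^2\cD(t)+\frac{Ld_\theta}N,\qquad
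\frac1N\E|b_t|^2\le2I_m(t)+4Ld_x+8L^2\cD(t).
\]
\end{lemma}

Each $A_k$ has size $h^{3/2}$, so the triangle inequality bounds a sum of $1/h$ of them by
$h^{1/2}$. The second lemma shows that cancellations reduce this to $h$, even though $\nabla U$
is only Lipschitz and $Y$ is neither stationary nor Markov (Appendix~\ref{app:quad}).

\begin{lemma}[Quadrature error]\label{lem:quad}
Let $T=nh$, and let $Y_t=Y_0+\int_0^tb_s\dif s+\sqrt2W_t$ be any It\^o process in $\R^d$ with
$\E\int_0^T|b_s|^2\dif s<\infty$. If $\phi:\R^d\to\R^d$ is $L$-Lipschitz and
$w_0,\dots,w_{n-1}\in[0,1]$ are deterministic, then
\[
\E\bigg|\sum_{j=0}^{n-1}w_j\int_{jh}^{(j+1)h}[\phi(Y_s)-\phi(Y_{jh})]\dif s\bigg|^2
\le12L^2h^2T\Big(d+\E\int_0^T|b_s|^2\dif s\Big).
\]
\end{lemma}

Inserting this estimate in \eqref{eq:gap} gives the third lemma (Appendix~\ref{app:gap}).

\begin{lemma}[Bound on the gap]\label{lem:gap}
If $h\le1/L$, then for all $t\ge0$,
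\[
L\cD(t)\le C_1\big[L\dd_0^2e^{-Lt}+d_\theta/N+L^2h^2d_x+L^2h^2\cR(t)\big].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\eta:=L^2h^2d_x+\Lambda d_\theta/N$ in case (i) and $\eta:=L^2h^2d_x+d_\theta/N$ in case
(ii). Choose $c\le1$ with $18C_1c^2\le1$, and let $\Psi:=F_m+\cR/4$. Since
$\cR'=-L\cR+I_m+L^2\cD$, Lemma~\ref{lem:diss} gives, almost everywhere,
\[
\Psi'\le-\frac14I_m-\frac L4\cR+\frac94L^2\cD+\frac{Ld_\theta}N .
\]
Bound $I_m$ from below by Theorem~\ref{thm:finite}, and $\cD$ from above by
Lemma~\ref{lem:gap}. By the choice of $c$,
\[
\Psi'\le-\frac\lambda4F_m-\frac L8\cR+CL(L\dd_0^2e^{-Lt}+\eta)
\le-\frac\lambda4\Psi+CL(L\dd_0^2e^{-Lt}+\eta).
\]
As $\Psi(0)\le\eta$ and $\lambda\le L$, Gr\"onwall's inequality gives
$\Psi(t)\le C(\kappa\eta+L\dd_0^2e^{-\lambda t/4})$. Because $F_m\ge0$, we have $\cR\le4\Psi$,
and a second use of Lemma~\ref{lem:gap} yields
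\begin{equation}\label{eq:master}
F_m(t)+L\cD(t)\le C\big(\kappa\eta+L\dd_0^2e^{-\lambda t/4}\big)\qquad\forall t\ge0 .
\end{equation}
Now fix $t=Kh$ and drop it from the notation. Let $\nu_n$ be the law of $\bar X^n$ given
$\mathcal G_{n-1}:=\sigma(\bar\Theta,\bar X^{1:n-1})$.

(i) We couple sequentially, as in \citet{Tal}. Let $X_*^n$ be the image of $\bar X^n$ under the
optimal transport map from $\nu_n$ to $\pi_{\theta_*}$. The map exists because $\nu_n$ has a
density, and it can be chosen measurably \citep[Theorem~9.4 and Corollary~5.22]{Vil}. The
variable $X^n_*$ is $\mathcal G_n$-measurable and has law $\pi_{\theta_*}$ given
$\mathcal G_{n-1}$, so the $X_*^n$ are i.i.d. Applying \eqref{eq:xt2} to each
$(\bar\Theta,\nu_n)$, we get
\[
\E|\bar\Theta-\theta_*|^2+\frac1N\sum_n\E|\bar X^n-X_*^n|^2\le\frac{2F_N}\lambda .
\]
The square of the quantity to be bounded is therefore at most $2\cD+4F_N/\lambda$, and
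\eqref{eq:master} gives the claim.

(ii) By smoothness and \eqref{eq:score}, for all $\theta,\bar\theta$ and $q\in\cP_2$,
\[
\Phi(\theta,q)\le\Phi(\bar\theta,q)+\ip{q(g_{\bar\theta})}{\theta-\bar\theta}
+\tfrac L2|\theta-\bar\theta|^2\le2\Phi(\bar\theta,q)+L|\theta-\bar\theta|^2 .
\]
Hence $m^{-1}\sum_{n\le m}\E\,\Phi(\Theta_K,\nu_n)\le2F_m+L\cD$. The first two bounds follow
from \eqref{eq:F}, \eqref{eq:xt2} and \eqref{eq:master}.

For the third, $Q_K^N(\varphi)$ is the mean of the averages of $\varphi$ over all sets of $m$
particles. By convexity and exchangeability, it suffices to bound the mean square of
\[
\frac1m\sum_{n\le m}\Big([\varphi(X_K^n)-\varphi(\bar X^n)]+[\varphi(\bar X^n)-\nu_n(\varphi)]
+[\nu_n(\varphi)-\pi_{\Theta_K}(\varphi)]\Big).
\]
The three averages have mean squares at most $L\cD$, $1/m$ and $2(2F_m+L\cD)$. These bounds use,
respectively, the Lipschitz property, the orthogonality of martingale differences, and Pinsker's
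inequality with $\KL(\nu_n\|\pi_{\Theta_K})\le\Phi(\Theta_K,\nu_n)$. We conclude by
\eqref{eq:master}.
\end{proof}

\section{Discussion}\label{sec:disc}

For models with Lipschitz gradients, the inequality that makes the gradient flow converge also
controls the algorithm, uniformly in time and at the optimal rates in $h$ and $N$. The number of
particles that we require depends on the latent dimension only through $\kappa$. This supports
the use of few particles when the latent variables far outnumber the parameters, and it needs no
independence structure in the model. Theorem~\ref{thm:main} holds verbatim for IPLA. That
algorithm is \eqref{eq:S} with $P=\Id$, and the only change to the proof is that the noise term
in \eqref{eq:gap} vanishes.

We do not claim that the dependence on $\kappa$ is optimal. Theorem~\ref{thm:main} loses a
factor $\sqrt\kappa$ in the step-size term relative to Proposition~\ref{prop:concave}, and we do
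not know whether non-concave models force this loss. We have not optimized $c$, $C$, or the
exponent $\lambda/8$. When there are several maximizers, we control posterior averages but not
the Wasserstein distance of the whole ensemble to an i.i.d.\ sample. Finally, $\lambda$ can be
very small for posteriors with well-separated modes, and models whose marginal likelihood has
suboptimal stationary points violate the xLSI altogether.

Lemma~\ref{lem:quad} does not require $\phi$ to be a gradient, so it may also be useful for
Euler schemes of non-reversible diffusions.

\appendix

\section{Proofs for Section~\ref{sec:ineq}}

\subsection{Proof of Proposition~\ref{prop:lsi}}\label{app:lsi}

Write $\pi:=\pi_{\theta_*}$ and $g:=g_{\theta_*}$. By \eqref{eq:xt2}, $\pi$ belongs to $\cP_2$
and satisfies Talagrand's inequality with constant $\lambda$. It therefore satisfies the
Poincar\'e inequality $\lambda\mathrm{Var}_\pi(f)\le\pi(|\nabla f|^2)$ \citep[Section~7]{OV}.

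Let $q\in\cP_2$ have $I:=I(q\|\pi)<\infty$. Then $H:=\KL(q\|\pi)$ is finite by \eqref{eq:xlsi}.
By \eqref{eq:score}, $\pi(g)=0$ and $|q(g)|^2\le2LH$. For $s\in(0,1)$, consider
$q_s:=(1-s)\pi+sq$. We have $|q_s(g)|^2\le2Ls^2H$, and $I(q_s\|\pi)\le sI$ by convexity. Since
$(a+b)\log(a+b)\ge a\log a+b\log b$ for $a,b\ge0$,
\[
\KL(q_s\|\pi)\ge sH+s\log s+(1-s)\log(1-s)\ge s[H-\log(e/s)].
\]
The xLSI at $(\theta_*,q_s)$ thus gives $2\lambda[H-\log(e/s)]\le2LsH+I$. With $s=1/(2\kappa)$,
this is the defective LSI
\begin{equation}\label{eq:defective}
H\le I/\lambda+2\log(2e\kappa).
\end{equation}
Let $f:=\sqrt{q/\pi}$, so that $\pi(|\nabla f|^2)=I/4$. Rothaus's lemma
\citep[Lemma~5.1.4]{BGL} states that
$\mathrm{Ent}_\pi(f^2)\le\mathrm{Ent}_\pi((f-\pi(f))^2)+2\mathrm{Var}_\pi(f)$. Apply
\eqref{eq:defective} to the probability measure proportional to $(f-\pi(f))^2\pi$, which lies in
$\cP_2$, and then use the Poincar\'e inequality:
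\[
H\le\frac I\lambda+[2\log(2e\kappa)+2]\mathrm{Var}_\pi(f)
\le\frac{3+\log(2e\kappa)}{2\lambda}I\le\frac{5\Lambda}{2\lambda}I .
\]
This is the first claim. As $\Lambda\le\kappa$, it implies $|q(g)|^2\le5\kappa^2I(q\|\pi)$. To
obtain \eqref{eq:crude}, combine this with
\[
|q(g_\theta)|^2\le2|q(g)|^2+2L^2|\theta-\theta_*|^2,\qquad
I(q\|\pi)\le2I(q\|\pi_\theta)+2L^2|\theta-\theta_*|^2 .\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Write $g_n:=g_\Theta(X^n)$, $\bar g:=N^{-1}\sum_ng_n$ and $c_n:=\E|\nu_n(g_\Theta)|^2$. For
$n\le m$,
\[
\nabla\log\nu_n(X^n)=\E\big[\nabla_{x^n}\log p(\Theta,X^{1:m})\,\big|\,\Theta,X^{1:n}\big],
\]
so Jensen's inequality gives $\E I(\nu_n\|\pi_\Theta)\le J_m$. Applying the xLSI to each
$(\Theta,\nu_n)$, we get
\begin{equation}\label{eq:A1}
2\lambda F_m\le J_m+\frac1m\sum_{n=1}^mc_n .
\end{equation}
In particular, $F_m$ is finite.

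Let $\sigma^2:=\E|g_1|^2$ and $\gamma:=\E\ip{g_1}{g_2}\le\sigma^2$. Then
$\E|\bar g|^2=\gamma+(\sigma^2-\gamma)/N\ge\gamma$. Put $j:=N-n+1$. Given
$(\Theta,X^{1:n-1})$, each of the $j$ variables $X^n,\dots,X^N$ has law $\nu_n$. Therefore
\begin{equation}\label{eq:A2}
c_n\le\E\Big|\frac1j\sum_{i=n}^Ng_i\Big|^2=\Big(1-\frac1j\Big)\gamma+\frac{\sigma^2}j
\le\E|\bar g|^2+\frac{\sigma^2}j .
\end{equation}
Also $\sigma^2=\E\,\nu_n(|g_\Theta|^2)$ for every $n$, so averaging \eqref{eq:score} gives
\begin{equation}\label{eq:A3}
\sigma^2\le4LF_m+2Ld_\theta .
\end{equation}

(ii) Here $j\ge N/2$ for all $n\le m$. By \eqref{eq:A1}--\eqref{eq:A3},
$2\lambda F_m\le I_m+(8LF_m+4Ld_\theta)/N$. The claim follows because $8L/N\le\lambda$.

(i) Using \eqref{eq:A2} for every $n$ would cost a factor $\log N$, so we treat the last
particles separately. Let $\delta:=1/(88\kappa^4)$. For $j>\delta N$ we use \eqref{eq:A2} and
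\[
\sum_{\delta N<j\le N}\frac1j\le1+\log\frac1\delta\le6\Lambda .
\]
There are at most $\delta N$ other indices. For these we use \eqref{eq:crude} and the bound
$\E|\Theta-\theta_*|^2\le2F_N/\lambda$ from \eqref{eq:xt2}, which give
$c_n\le20\kappa^2J_N+44\kappa^4\lambda F_N$. Substituting in \eqref{eq:A1},
\[
2\lambda F_N\le\frac54I_N+\frac\lambda2F_N+\frac{6\Lambda}N(4LF_N+2Ld_\theta).
\]
Since $24\Lambda L/N\le\lambda/4$, we obtain
$\frac54\lambda F_N\le\frac54I_N+12\Lambda Ld_\theta/N$. \qed

\section{Proofs for Section~\ref{sec:pgd}}

\subsection{Proof of Lemma~\ref{lem:diss}}\label{app:diss}

Write $\cH(p):=\int p\log p$. We use the following standard facts. Let
$\mathrm d\Xi_t=\beta_t\dif t+\sqrt2\dif W_t$ be an It\^o process with
$\E\int_0^T|\beta_t|^2\dif t<\infty$, whose initial law has finite second moment and finite
entropy. Then each $\Xi_t$ has a density $p_t$ with finite entropy, and
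$s_t:=\nabla\log p_t(\Xi_t)$ satisfies $\E\int_0^T|s_t|^2\dif t<\infty$. Moreover, if $f$ has a
Lipschitz gradient, then $\cH(p_t)$ and $\E f(\Xi_t)$ are absolutely continuous on $[0,T]$, with
\begin{equation}\label{eq:chain}
\frac{\mathrm d}{\mathrm dt}\cH(p_t)=\E\ip{s_t}{\beta_t-s_t},\qquad
\frac{\mathrm d}{\mathrm dt}\E f(\Xi_t)=\E\ip{\nabla f(\Xi_t)}{\beta_t-s_t}\qquad\text{a.e.}
\end{equation}
Indeed, the laws solve a Fokker--Planck equation with the square-integrable drift
$\E[\beta_t|\Xi_t=\cdot\,]$, so \citet[Theorem~7.4.1]{BKRS} gives the bound on $s_t$. They then
solve a continuity equation with square-integrable velocity, and \eqref{eq:chain} is the chain
rule of \citet[Theorem~8.3.1, Sections~10.1.2 and~10.4]{AGS}.

We apply these facts to the blocks $Y^{0:m}_t$ and to the block $Y^0_t$, with densities $p_t$
and $p_t^0$. Let $U_m(z):=\sum_{n\le m}V(\theta,x^n)$. By the chain rule for entropy,
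\begin{equation}\label{eq:Fm}
mF_m(t)=\E\,U_m(Y_t)+\cH(p_t)-\cH(p_t^0)-mF_* .
\end{equation}
This proves the regularity claims. At time $0$ every $\nu_n$ equals $\pi_{\theta_*}$. Since
$\pi_{\theta_*}(g_{\theta_*})=0$, smoothness gives
$F_m(0)\le\frac L2\E|\bar\Theta_0-\theta_*|^2=d_\theta/(2N)$.

We now drop time indices and use superscripts for blocks. Define
\begin{gather*}
s^i:=\nabla_{z^i}\log p(Y^{0:m}),\qquad r:=s^0-\nabla\log p^0(Y^0),\qquad
w^n:=s^n+\nabla_xV(\bar\Theta,\bar X^n),\\
G_m:=\nabla_{z^0}U_m(Y)=N^{-1/2}\sum_{n\le m}g_{\bar\Theta}(\bar X^n),\qquad G:=G_N .
\end{gather*}
Then $b^0=u^0-G$, $b^n-s^n=u^n-w^n$, $J_m=\E|w^n|^2$ and $I_m=\E|G|^2/N+J_m$. Because
$\nabla\log p^0(Y^0)=\E[s^0|Y^0]$, we have $\E|r|^2=\E|s^0|^2-\E|\nabla\log p^0(Y^0)|^2$.
Differentiating \eqref{eq:Fm} by means of \eqref{eq:chain} gives
\[
mF_m'=\E\ip{G_m}{b^0}-\E\ip{G_m}{s^0}+\E\big[\ip r{b^0}-|r|^2\big]
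+\sum_{n=1}^m\E\ip{w^n}{u^n-w^n}.
\]
We bound the four terms in turn.
\begin{itemize}
\item Relabelling the particles leaves $b^0$ unchanged, so the first term equals
$\frac mN\E\ip G{b^0}$.
\item The map $\nabla_{z^0}U_m$ is $(mL/N)$-Lipschitz in $z^0$. Integrating by parts, the second
term is the expectation of its divergence, which is at most $\frac mNLd_\theta$.
\item The third term is at most $\frac14\E|b^0|^2\le\frac m{2N}\E|b^0|^2$, because $m\ge N/2$.
\item By Young's inequality and exchangeability, the fourth term is at most
$\frac m2(\E|u^1|^2-J_m)$.
\end{itemize}
Since $\ip G{b^0}+\frac12|b^0|^2=\frac12|u^0|^2-\frac12|G|^2$ and
$\E|u|^2=\E|u^0|^2+N\E|u^1|^2$, these bounds add up to
\[
F_m'\le-\frac12I_m+\frac{\E|u|^2}{2N}+\frac{Ld_\theta}N .
\]
The first inequality of the lemma follows from $\E|u|^2\le4L^2N\cD$.

For the second, we expand the square in $J_m$ and integrate by parts, as in \citet{CELSZ}:
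\[
\E|\nabla_xV(\bar\Theta,\bar X^1)|^2=J_m-\E|s^1|^2+2\E\Delta_xV(\bar\Theta,\bar X^1)
\le J_m+2Ld_x .
\]
Hence $\E|\nabla U(Y)|^2/N\le I_m+2Ld_x$. Finally, $|b|^2\le2|\nabla U(Y)|^2+2|u|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

Denote the sum by $A(Y)$, and let $v:=L^2h^2T$. Mollifications of $\phi$ are $L$-Lipschitz and
converge to it uniformly. We may therefore assume that $\phi$ is smooth with bounded second
derivatives. Its Jacobian $\nabla\phi$ has operator norm at most $L$.

\emph{Step 1: no drift.} We show that, if $Y=y+\sqrt2W$ for a fixed $y\in\R^d$, then
\begin{equation}\label{eq:expmom}
\E\exp\big(|A(Y)|^2/(32v)\big)\le2^{d/2}.
\end{equation}
Let $\chi(s):=w_j((j+1)h-s)$ for $s\in[jh,(j+1)h)$, so that $0\le\chi\le h$. Put
$\hat W_s:=W_{T-s}$, $\hat Y_s:=Y_{T-s}$ and $\hat\chi(s):=\chi(T-s)$. Integrating by parts on
each interval,
\[
A(Y)=\int_0^T\chi(s)\dif\phi(Y_s)=-\int_0^T\hat\chi(s)\dif\phi(\hat Y_s).
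\]
Given $\hat W_0$, the process $\hat W$ is a Brownian bridge ending at $0$. Thus
$\mathrm d\hat W_s=-\hat W_s(T-s)^{-1}\dif s+\mathrm dB_s$, where $B$ is a Brownian motion in
the filtration of $\hat W$. Apply It\^o's formula to both expressions for $A(Y)$ and add them.
The integrals of $\chi\Delta\phi$ cancel, leaving $\sqrt2A(Y)=M_1-M_2+M_3$, with
\[
M_1:=\int_0^T\chi\nabla\phi(Y_s)\dif W_s,\quad
M_2:=\int_0^T\hat\chi\nabla\phi(\hat Y_s)\dif B_s,\quad
M_3:=\int_0^T\chi\nabla\phi(Y_s)\frac{W_s}s\dif s .
\]
For $i=1,2$ and $a\in\R^d$, $\ip a{M_i}$ is the final value of a continuous martingale with
quadratic variation at most $v|a|^2$. Hence $\E e^{\ip a{M_i}}\le e^{v|a|^2/2}$. Averaging over
$a\sim\cN(0,\Id/(2v))$ gives $\E e^{|M_i|^2/(4v)}\le2^{d/2}$. Next,
\[
\frac{|M_3|}{2\sqrt v}\le\int_0^T\frac{|W_s|}{\sqrt s}\,\frac{\mathrm ds}{2\sqrt{sT}} .
\]
Here $\mathrm ds/(2\sqrt{sT})$ is a probability measure on $[0,T]$ and $W_s/\sqrt s$ is standard
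Gaussian. Jensen's inequality therefore gives $\E e^{|M_3/2|^2/(4v)}\le2^{d/2}$. Finally,
\[
\tfrac{\sqrt2}4A(Y)=\tfrac14M_1+\tfrac14(-M_2)+\tfrac12(M_3/2),
\]
and \eqref{eq:expmom} follows from the convexity of $z\mapsto e^{|z|^2/(4v)}$.

\emph{Step 2: general drift.} On path space, the relative entropy of the law of $Y$ with respect
to that of $Y_0+\sqrt2W$ is at most $\frac14\E\int_0^T|b_s|^2\dif s$. This consequence of
Girsanov's theorem is \citet[Proposition~1]{Lehec}, applied conditionally on $Y_0$. The Gibbs
variational inequality and \eqref{eq:expmom} now give
\[
\frac{\E|A(Y)|^2}{32v}\le\frac d2\log2+\frac14\E\int_0^T|b_s|^2\dif s .
\]
The lemma follows since $16\log2<12$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Let $k:=\lfloor t/h\rfloor$ and $a:=1-Lh\in[0,1)$. By \eqref{eq:gap},
\[
\zeta_k=a^k\zeta_0-\sqrt2\sum_{j<k}a^{k-1-j}(\Id-P)(W_{(j+1)h}-W_{jh})+\Sigma,\qquad
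\Sigma:=\sum_{j<k}a^{k-1-j}A_j .
\]
The first term has mean square at most $e^{1-Lt}(N\dd_0^2+d_\theta/L)$. The second has mean
square at most $2hd_\theta/(1-a^2)\le2d_\theta/L$.

To bound $\Sigma$, let $n:=\lceil1/(Lh)\rceil$ and $\tau:=nh\in[1/L,2/L]$. For $i\ge0$, group
together the indices $j\ge0$ with $in\le k-1-j<(i+1)n$, and let $\mathcal T_i$ be the time
interval they cover. Let $\Sigma_i$ be the sum of $a^{k-1-j-in}A_j$ over this group. Then
$\Sigma=\sum_ia^{in}\Sigma_i$, with $a^{in}\le e^{-iL\tau}$ and $\sum_ie^{-iL\tau}\le2$. By the
Cauchy--Schwarz inequality and Lemma~\ref{lem:quad}, applied on each $\mathcal T_i$ with
$\phi=\nabla U$,
\[
\E|\Sigma|^2\le2\sum_ie^{-iL\tau}\E|\Sigma_i|^2
\le48Lh^2\sum_ie^{-iL\tau}\Big(d+\int_{\mathcal T_i}\E|b_s|^2\dif s\Big).
\]
For $s\in\mathcal T_i$ we have $t-s\le(i+1)\tau+h$, so $e^{-iL\tau}\le e^3e^{-L(t-s)}$. The
bound on $\E|b_s|^2$ in Lemma~\ref{lem:diss} then gives
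\[
\E|\Sigma|^2/N\le CLh^2\big[d_x+d_\theta/N+\cR(t)\big].
\]
Collecting the three terms and using $Lh\le1$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:concave}}\label{app:concave}

We have $\pi_{\theta_*}(g_{\theta_*})=0$. Expanding \eqref{eq:laplace} at $\theta_*$ to second
order in $v$ shows that the covariance of $g_{\theta_*}$ is at most $L\,\Id$, so
$\sigma_*^2\le Ld_\theta$. For independent $X,X'\sim\pi_{\theta_*}$, the Poincar\'e inequality
gives $\sigma_*^2\le\frac12L^2\E|X-X'|^2\le L^2d_x/\lambda$.

We use $U$, $P$ and \eqref{eq:S}, noting that $U$ is now $\lambda$-strongly convex. In this
proof, $Y$ denotes the stationary solution of
$\mathrm dY_t=-\phi(Y_t)\dif t+\sqrt2P\dif W_t$, where $\phi:=P\nabla U$, with law
$\mu:=\delta_{\sqrt N\theta_*}\otimes\pi_{\theta_*}^{\otimes N}$. Couple the initial conditions
so that $\E|S_0-Y_0|^2=N\dd_0^2$. Let $S'$ solve \eqref{eq:S} from $S'_0=Y_0$. Gradient steps
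contract by a factor $1-\lambda h$, so $\E|S_K-S_K'|^2\le N\dd_0^2e^{-2\lambda hK}$.

It remains to bound $\zeta_k:=S_k'-Y_{kh}$. We have $\zeta_0=0$ and
\[
\zeta_{k+1}=(\Id-hH_k)\zeta_k-hG_k+A_k,\qquad
A_k:=\int_{kh}^{(k+1)h}[\phi(Y_s)-\phi(Y_{kh})]\dif s .
\]
Here $G_k:=(\Id-P)\nabla U(Y_{kh})$ has mean square $\sigma_*^2$. The matrix $H_k$ is symmetric,
has spectrum in $[\lambda,L]$, and satisfies $H_k\zeta_k=\nabla U(S_k')-\nabla U(Y_{kh})$. It is
the average of $\nabla^2U$ along a segment or, if $U$ is not $C^2$, a limit point of such
averages for mollifications of $U$.

We decompose $A_k$ following \citet{PW}. Let $-\mathcal A$ be the generator of $Y$, which is
self-adjoint in $L^2(\mu)$. Integration by parts gives $\mu(|\phi|^2)\le LNd_x$, and the
Dirichlet energy of $\phi$ satisfies $\mathcal E(\phi)\le L^2Nd_x$. The function
$\omega(z):=(1-e^{-z})^{-1}-z^{-1}$, with $\omega(0):=1/2$, maps $[0,\infty)$ into $[0,1]$.
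Hence $\psi:=h\,\omega(h\mathcal A)\phi$ satisfies
\[
\mu(|\psi|^2)\le h^2LNd_x,\qquad\mathcal E(\psi)\le h^2L^2Nd_x,\qquad
(e^{-h\mathcal A}-1)\psi=\int_0^h(e^{-s\mathcal A}-1)\phi\dif s .
\]
With $\psi_k:=\psi(Y_{kh})$, the last identity says that $M_k:=A_k-\psi_{k+1}+\psi_k$ has mean
zero given the past up to time $kh$. The spectral bound
$\E|f(Y_s)-f(Y_0)|^2\le2s\mathcal E(f)$ and Minkowski's inequality give
$\E|M_k|^2\le2(\frac23+1)^2h^3L^2Nd_x\le6h^3L^2Nd_x$.

The corrected error $\tilde\zeta_k:=\zeta_k-\psi_k$ obeys
\[
\tilde\zeta_{k+1}=(\Id-hH_k)\tilde\zeta_k-hH_k(\psi_k+H_k^{-1}G_k)+M_k .
\]
Diagonalizing $H_k$ and using the convexity of the square shows that
$|(\Id-hH_k)v+hH_kw|^2\le(1-\lambda h)|v|^2+h\ip w{H_kw}$ for all $v,w$. Consequently,
\[
\E|\tilde\zeta_{k+1}|^2\le(1-\lambda h)\E|\tilde\zeta_k|^2+8h^3L^2Nd_x+2h\sigma_*^2/\lambda .
\]
As $\E|\tilde\zeta_0|^2\le h^2LNd_x$, induction gives
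$\E|\tilde\zeta_k|^2\le8h^2L^2Nd_x/\lambda+2\sigma_*^2/\lambda^2$ for all $k$. Adding back
$\psi_K$,
\[
(\E|\zeta_K|^2)^{1/2}\le(\sqrt8+1)Lh\sqrt{Nd_x/\lambda}+\sqrt2\,\sigma_*/\lambda .
\]
To finish, take the particles of $Y_{Kh}$ as the $X_*^n$, use the triangle inequality, and
divide by $\sqrt N$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Here $\theta_*=0$, $\pi_{\theta_*}=\cN(0,\Id)$, and different coordinates evolve independently.
In each of the first $d_\theta$ coordinates, the parameter and the particle mean form an
autoregression with matrix
\[
B:=\begin{pmatrix}1-2h&h\\h&1-h\end{pmatrix},
\]
driven by noise of variance $2h/N$ in the second component. The entries of $B$ are non-negative,
so $(B^j)_{12}\ge jh(1-2h)^{j-1}$ and $(B^j)_{22}\ge(1-h)^j$. With $r:=(1-2h)^2\ge1-4h$,
\[
\lim_{K\to\infty}\E|\Theta_K|^2\ge\frac{2h^3d_\theta}N\sum_{j\ge1}j^2r^{j-1}
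\ge\frac{2h^3d_\theta}{N(1-r)^3}\ge\frac{d_\theta}{32N}.
\]
In each of the $d_x$ coordinates, the limiting variance of the particle mean is at least
$(2h/N)\sum_{j\ge0}(1-h)^{2j}=N^{-1}(1-h/2)^{-1}$. A particle's deviation from the mean is an
autoregression with coefficient $1-h$ and limiting variance $(1-N^{-1})(1-h/2)^{-1}$. Thus
\[
\lim_{K\to\infty}\E\,\dd_{W_2}(Q_K^N,\delta_0)^2\ge\frac{d_x}{1-h/2},\qquad\text{whereas}\qquad
\E\,\dd_{W_2}(Q_*^N,\delta_0)^2=d_x .
\]
By the triangle inequality, the lower limit of $(\E\,\dd_{W_2}(Q_K^N,Q_*^N)^2)^{1/2}$ is at
least $\sqrt{d_x}\,[(1-h/2)^{-1/2}-1]\ge h\sqrt{d_x}/4$. \qed

\end{document}
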